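# When Can Factors of Unknown Shape Be Disentangled?

Claude

*Autonomous unpublished manuscript*

## Abstract

Horan, Richardson and Weiss showed that under local isometry and non-Gaussianity, a spectral method recovers independent scalar factors from infinite data. Many natural factors, such as hue or three-dimensional pose, are not scalars, and that method cannot represent them. We prove that the same two assumptions suffice when the factors take values in arbitrary geodesic spaces, including circles, spheres, rotation groups and trees. Our algorithm applies independent subspace analysis to the ISOMAP coordinates, including those with negative eigenvalues. It is not told the number, dimensions or shapes of the factors. From $n$ samples whose squared geodesic distances are known with error $\eta$, it finds a disentangled representation with error $O(n^{-1/2}+\eta)$, and neither term can be improved. For compact factors the method works from raw samples, tolerates approximate isometry, and learns the metric of each non-Euclidean factor. For closed manifolds and convex bodies, the factors may even be dependent.

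## 1 Introduction

Consider images of an object that vary in four ways: its position, its hue, its orientation in space, and the direction of the light. Position ranges over an interval, hue over a circle, orientation over $SO(3)$, and the light over a sphere. Given only the images, can we discover that there are four factors, and read off each one?

Without assumptions on the map from factors to images, we cannot [2, 3]. Horan et al. [1] found two general assumptions that help. If the map is a local isometry and the factors are non-Gaussian, then Hessian Eigenmaps (HLLE) [4] followed by ICA recovers the factors in the infinite data limit.

Their theorem requires every factor to be a real number, and the restriction is built into the algorithm. HLLE looks for functions with vanishing Hessian. On a closed manifold these are the constants, so three of our four factors are invisible to it. Buchholz et al. [5], who extended identifiability to conformal maps, leave product manifolds as an open direction. Pfau et al. [6] treat products of manifolds with nontrivial holonomy, which excludes intervals and circles. None of these results has a finite sample guarantee.

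In this paper we remove the restriction on the factors and the need for infinite data. We start from ISOMAP [7], which cannot embed a curved manifold isometrically and signals this by producing negative eigenvalues. Disentanglement does not need an isometric embedding. Squared distances add over factors, so the ISOMAP coordinates are a linear mixture of functions of single factors.

The difficulty is that a factor now owns many coordinates, usually infinitely many, and a linear unmixing method might break it into pieces. We prove that every splitting of a factor's coordinates into independent families comes from a splitting of the factor itself. We then show that finitely many coordinates suffice to reject the false splittings.

Section 2 states and proves the main theorem. Section 3 shows where it is sharp. Section 4 applies it to raw data and to dependent factors.

## 2 Local isometry + non-Gaussianity suffice for factors of any shape

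We begin with the model and the algorithm.

**Factors:** A factor is a random variable $z_i$ whose support $(Z_i,d_i)$ is a complete separable geodesic metric space with more than one point. It is *Euclidean* if $Z_i$ is isometric to a subset of a Euclidean space. We then regard $Z_i$ as a convex set with nonempty interior in some $\mathbb R^{p_i}$.

The factors $z_1,\dots,z_m$ are independent, and the Euclidean ones are $u=(z_1,\dots,z_\ell)$, with $0\le\ell\le m$. As in [1], these may be mixed by an unknown invertible matrix $A$. The latent point $s=(Au,z_{\ell+1},\dots,z_m)$ lies in a space $S=S_0\times Z_{\ell+1}\times\dots\times Z_m$ with distance

$$d^2(s,s')=|Au-Au'|^2+\sum_{j>\ell}d_j^2(z_j,z_j').$$

Squared distances add in this way in all products below. Scalar factors are assumed to have a finite fourth moment. Every other factor satisfies $Ee^{c\,d_i(z_i,o)}<\infty$ for some $c>0$ and some point $o$.

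**Local Isometry:** We observe $x=g(s)\in\mathbb R^N$, where $g$ is a homeomorphism onto its image and preserves the length of every curve. For smooth manifolds, preserving length is the condition $J^TJ=I$ in orthonormal frames. It implies that geodesic distance on the data manifold equals $d$.

**Irreducibility:** A Euclidean factor is *irreducible* if no invertible linear map turns it into two independent subvectors. A non-Euclidean factor is irreducible if no isometry onto a product of two spaces, each with more than one point, makes the two components independent.

We take all factors to be irreducible. This only fixes what counts as one factor, since a reducible factor can be replaced by its parts. The process ends because $S$ contains a topological $m$-cube, which forces $m\le N$.

**Non-Gaussianity:** At most one of the irreducible factors is a Gaussian scalar.

The setting of [1], with the kurtosis guarantee for fastICA quoted there, is the case in which every $Z_i$ is an interval and every factor has nonzero kurtosis. Their pointwise nonlinearity is absorbed into the definition of $z_i$.

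Our algorithm has two ingredients.

**ISOMAP** starts from a symmetric matrix $\hat D$ of estimated squared geodesic distances between independent samples $s^1,\dots,s^n$. Its error is

$$\eta^2=\frac1{n^2}\sum_{a,b}\big(\hat D_{ab}-d^2(s^a,s^b)\big)^2 .$$

The errors may depend on the sample in any way. Section 4 computes $\hat D$ from raw data.

**Independent subspace analysis (ISA)** splits a random vector $y$ into independent subvectors. Following [8, 9], we use the matrices

$$M(t)=E[e^{\mathrm it\cdot y}]\,E[yy^Te^{\mathrm it\cdot y}]-E[ye^{\mathrm it\cdot y}]\,E[ye^{\mathrm it\cdot y}]^T .$$

For a symmetric matrix $\Lambda$, define a quadratic form on real symmetric matrices by

$$Q_{y,\Lambda}(B)=\|B\Lambda-\Lambda B\|_F^2+E_{t\sim N(0,I)}\|BM(t)-M(t)B\|_F^2 .$$

Its *$\kappa$-null space* is the span of its eigenvectors with eigenvalue below $\kappa$. The *clusters* of a symmetric matrix are the spectral subspaces obtained by cutting its sorted eigenvalues at every gap larger than $\kappa$.

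Given thresholds $0<\sigma\le\tau$ and $\kappa>0$, **ISOMAP+ISA** has four steps.

1. Form $\hat K=-\frac1{2n}\Gamma\hat D\Gamma$, where $\Gamma=I-\frac1n\mathbf 1\mathbf 1^T$. Keep the eigenvalues of either sign with modulus above $\sigma$ in a diagonal matrix $\hat\Lambda$. Their eigenvectors, scaled to mean square one, give coordinates $\hat y^a$.
2. Using the empirical law of $\hat y$, draw a standard Gaussian element of the $\kappa$-null space of $Q_{\hat y,\hat\Lambda}$. Delete its rows and columns with $|\hat\lambda|\le\tau$, and compute the clusters of the remaining matrix.
3. Report as a block every cluster on which the quadratic form $\hat\Lambda$ takes a negative value.
4. Let $\hat y_0$ be the component of $\hat y$ in the sum of the other clusters. Draw a standard Gaussian element of the $\kappa$-null space of $Q_{\hat y_0,0}$, and report its clusters as blocks.

The output $\hat y_i^a$ is the component of $\hat y^a$ in block $i$. The average over $t$ is an explicit sum of $n^4$ terms, so the algorithm needs only polynomially many arithmetic operations and eigendecompositions. Its *infinite data version* replaces $\hat K$ by the operator $K$ of Section 2.1, and sample averages by expectations.

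**Definition:** A representation is *disentangled* if it has $m$ blocks which, after a permutation, equal $f_1(z_1),\dots,f_m(z_m)$ for nonconstant continuous maps $f_i$.

**Theorem 1:** Make the assumptions above and fix $\alpha\in(0,1)$. Choose $\tau$ small enough, then $\sigma$ small enough, then $\kappa$ small enough, with $\tau,\sigma$ outside a countable set. There are a disentangled representation $f_1(z_1),\dots,f_m(z_m)$ and constants $c_0,C>0$, all independent of $n$ and $\hat D$, with the following properties.

(a) With probability at least $1-\alpha$, if $\eta+n^{-1/2}\le c_0$, then ISOMAP+ISA returns exactly $m$ blocks. After permuting them, there are orthogonal matrices $U_i$ such that

$$\Big(\frac1n\sum_{a=1}^n\sum_{i=1}^m\big|\hat y_i^a-U_if_i(z_i^a)\big|^2\Big)^{1/2}\le C\big(\eta+n^{-1/2}\big).\tag{1}$$

With the same probability, the infinite data version has no error.

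(b) If $Z_i$ is Euclidean, $f_i$ is an invertible affine map. If $Z_i$ is a closed Riemannian manifold and $z_i$ has a density, $f_i$ is injective for all small $\tau$. For any factor, any compact $L\subset Z_i$ and any $\omega>0$, once $\tau$ is small, $f_i$ separates all pairs of points of $L$ at distance at least $\omega$.

**Proof:** We treat infinite data in the next four subsections. The perturbation argument that gives (1) is in the supplementary material.

### 2.1 The coordinates of a factor

Let $X$ be a complete separable metric space with a probability measure $\mu$ of full support and finite second moment. Let $k(x,x')$ be the result of centering $-\frac12d^2(x,x')$ in each variable with respect to $\mu$. Write $k_x=k(x,\cdot)$. Then

$$d^2(x,x')=(k_x-k_{x'})(x)-(k_x-k_{x'})(x').\tag{2}$$

The same $k$ results from centering $\frac12[d^2(x,o)+d^2(x',o)-d^2(x,x')]$. By the triangle inequality, this function is bounded in modulus by $d(x,o)d(x',o)$. Hence $|k(x,x')|\le Cw(x)w(x')$, where $w=1+d(\cdot,o)$.

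By dominated convergence, $k$ is continuous, and so is $x\mapsto k_x\in L^2(\mu)$. The integral operator $K$ with kernel $k$ is self-adjoint and Hilbert–Schmidt. By an *eigenfunction* we always mean one with eigenvalue $\lambda\ne0$. It has mean zero and a continuous version $\phi(x)=\lambda^{-1}\langle k_x,\phi\rangle$, bounded by a multiple of $w$. Let $V(X)$ be the closed span of the eigenfunctions.

**Lemma 1:**

(a) Every $k_x$ lies in $V(X)$, and the eigenfunctions separate the points of $X$.

(b) For a product with independent components, the eigenbases of the components together form an orthonormal eigenbasis of the product.

(c) The eigenfunctions of $S_0$ are the whitened principal components of $Au$, with positive eigenvalues. Every non-Euclidean factor has a negative eigenvalue.

**Proof:** (a) If $h\perp V(X)$, then $Kh=0$. So $\langle k_x,h\rangle$ vanishes almost everywhere, and by continuity everywhere. If all eigenfunctions agree at $x$ and $x'$, it follows that $k_x=k_{x'}$ in $L^2$, hence pointwise. Then (2) gives $x=x'$.

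(b) The kernel of the product is the sum of the kernels of the components. Centered functions of different components are orthogonal.

(c) On $S_0$ the kernel is the inner product of the centered points, which gives the first claim. Suppose $K\ge0$ on a factor $Z$. Testing on normalized indicators of shrinking balls shows that $k$ is a positive semidefinite kernel. By (2), $Z$ embeds isometrically in a Hilbert space. Its image is convex because $Z$ is geodesic. It contains no $(N+1)$-simplex, because $Z$ injects continuously into $\mathbb R^N$. So $Z$ is Euclidean. ∎

### 2.2 Independent coordinates split the space

The next lemma is a converse to Lemma 1(b). The eigenfunction expansion of $k$ is only known to converge in $L^2$, whereas (2) involves the diagonal of $k$. The proof therefore avoids this expansion.

**Lemma 2:** Suppose an orthonormal eigenbasis of $V(X)$ is the union of two nonempty independent families $\Phi_1,\Phi_2$. Then $X$ is isometric to a product of two spaces, each with more than one point, whose components are independent.

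**Proof:** The map $\Phi=(\Phi_1,\Phi_2)$ is a continuous injection into a countable product of lines. By the Lusin–Souslin theorem, its image and its inverse are Borel. The image has full measure for the product of the laws of $\Phi_1$ and $\Phi_2$. By Fubini's theorem we can fix $o\in X$ so that

$$\pi_1x=\Phi^{-1}(\Phi_1(x),\Phi_2(o)),\qquad \pi_2x=\Phi^{-1}(\Phi_1(o),\Phi_2(x))$$

are defined for almost every $x$. These random points are independent, and neither is almost surely constant. Let $X_i\subset X$ be the support of the law of $\pi_i$. Let $X_0$ be the full measure set on which both maps are defined and $\pi_ix\in X_i$.

For $x\in X_0$,

$$k_x+k_o=k_{\pi_1x}+k_{\pi_2x}.\tag{3}$$

Indeed, both sides lie in $V(X)$ and have the same inner product with each basis function. By continuity, (3) holds pointwise. Since $k$ is symmetric, every finite linear combination $h$ of functions $k_\xi$ therefore satisfies

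$$h(x)+h(o)=h(\pi_1x)+h(\pi_2x),\qquad x\in X_0.\tag{4}$$

Fix $x,x'\in X_0$ and put $h_i=k_{\pi_ix}-k_{\pi_ix'}$. The function $h_1$ lies in $V(X)$ and is orthogonal to $\Phi_2$, so it is almost surely a function of $\Phi_1$. For a random point $\xi$, equation (4) gives

$$h_1(\pi_2\xi)=h_1(\xi)+h_1(o)-h_1(\pi_1\xi).$$

The left side is a function of $\Phi_2(\xi)$, and the right side is almost surely a function of $\Phi_1(\xi)$. By independence, both are almost surely constant. By continuity, $h_1$ is constant on all of $X_2$.

Now (4) and (2) give

$$h_1(x)-h_1(x')=h_1(\pi_1x)-h_1(\pi_1x')=d^2(\pi_1x,\pi_1x'),$$

and similarly for $h_2$. By (3), $h_1+h_2=k_x-k_{x'}$. Adding the two identities yields

$$d^2(x,x')=d^2(\pi_1x,\pi_1x')+d^2(\pi_2x,\pi_2x').$$

Thus $(\pi_1,\pi_2)$ is isometric on the dense set $X_0$, and it extends to an isometric embedding of $X$ in $X_1\times X_2$. The image is closed and has full product measure, so it is the whole product. ∎

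### 2.3 Finitely many coordinates suffice

We first record the linear facts we need. They come from the usual Hessian argument for ICA and ISA [9].

**Lemma 3:** Let $y=(y_1,y_2)$ have mean zero, identity covariance and independent parts. Then $M(t)$ is block diagonal. Suppose also that $y_1$ is scalar or has an exponential moment, and that a real symmetric $B$ commutes with every $M(t)$.

(a) If $v$ is a unit vector in the range of $B_{12}$, then $v\cdot y_1$ is Gaussian and independent of the component of $y_1$ orthogonal to $v$.

(b) The components of $y_1$ in an eigenspace of $B_{11}$ and in its orthogonal complement are independent.

**Proof:** The off-diagonal blocks of $M(t)$ vanish by independence. Let $\varphi$ be the characteristic function of $y$, and let $\psi_i$ be the logarithm of that of $y_i$, defined near zero. There,

$$M(t)=\varphi(t)^2\operatorname{diag}(H_1(t_1),H_2(t_2)),\qquad H_i=-\nabla^2\psi_i,\qquad H_i(0)=I .$$

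(a) Commutation gives $H_1(t_1)B_{12}=B_{12}H_2(t_2)$. Setting $t_2=0$ gives $H_1(t_1)v=v$. Integrating twice, $\psi_1(rv+t)=-r^2/2+\psi_1(t)$ for small $r$ and small $t\perp v$. With an exponential moment, the characteristic function is real analytic, so its factorization holds everywhere. A scalar $y_1$ has all the Gaussian moments, and is therefore Gaussian.

(b) The scalar case is trivial. Otherwise, each spectral projection of $B_{11}$ commutes with $H_1$. The corresponding mixed derivatives of $\psi_1$ vanish, so the characteristic function factorizes near zero. By analyticity it factorizes everywhere. ∎

Let $V^\sigma$ be the span of the eigenfunctions of $S$ with $|\lambda|>\sigma$. Let $y^\sigma$ list an orthonormal eigenbasis of it, with eigenvalue matrix $\Lambda^\sigma$. By Lemma 1(b),

$$V^\sigma=V_0^\sigma\oplus\bigoplus_{j>\ell}V_j^\sigma,$$

where the summands belong to $S_0$ and to the $Z_j$. Let $\mathcal N_\sigma$ be the null space of $Q_{y^\sigma,\Lambda^\sigma}$. It consists of the symmetric operators on $V^\sigma$ that commute with $\Lambda^\sigma$ and with every $M(t)$. It contains the projections onto the summands.

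It may contain more, because two coordinates of one factor can be linked only through coordinates that were discarded. This is why the algorithm has two thresholds.

**Lemma 4:** Fix $\tau$. For all small enough $\sigma$, every $B\in\mathcal N_\sigma$ acts on each $V_j^\tau$, $j>\ell$, as multiplication by a scalar.

**Proof:** Let $\sigma'<\sigma$. An element of $\mathcal N_{\sigma'}$ commutes with the projection onto $V^\sigma$. For $t\in V^\sigma$, the matrix $M(t)$ at level $\sigma$ is the compression of the one at level $\sigma'$. So restriction maps $\mathcal N_{\sigma'}$ into $\mathcal N_\sigma$.

As $\sigma'$ decreases, the images form a decreasing family of subspaces of a finite dimensional space. They are eventually equal to a fixed subspace $\mathcal I_\sigma$. It suffices to prove the claim for elements of $\mathcal I_\tau$.

Restriction maps $\mathcal I_{\sigma/2}$ onto $\mathcal I_\sigma$, since both are images of the same $\mathcal N_{\sigma'}$ for small $\sigma'$. Lifting successively to the levels $\tau/2,\tau/4,\dots$ extends any element of $\mathcal I_\tau$ to a symmetric operator $B$ on the span of all eigenfunctions. This operator commutes with $K$, and its restriction to every $V^\sigma$ lies in $\mathcal N_\sigma$.

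Fix $j>\ell$, and let $P$ project onto $V(Z_j)$. Suppose $PB(I-P)\ne0$. Then $\phi=PB\phi'$ is nonzero for some eigenfunction $\phi'\perp V(Z_j)$, and $\phi$ is an eigenfunction of $Z_j$. The eigenfunctions of $Z_j$ have exponential moments, so Lemma 3(a) applies at every sufficiently small level. It shows that $\phi$ is independent of its orthogonal complement in $V(Z_j)$.

If this complement is nonzero, Lemma 2 contradicts irreducibility. If it is zero, (2) makes $d_j(z,z')$ a multiple of $|\phi(z)-\phi(z')|$, so $Z_j$ is Euclidean. Both cases are excluded, so $B$ commutes with $P$.

Choose an eigenbasis of $Z_j$ that also diagonalizes $B$. If $B$ had two different eigenvalues on it, Lemma 3(b) at every level would divide this basis into two nonempty independent families. Lemma 2 again contradicts irreducibility. ∎

### 2.4 Completing the argument

Take $\tau$ below every eigenvalue of $S_0$, and below the modulus of some negative eigenvalue of each non-Euclidean factor. Take $\sigma$ as in Lemma 4. The countable set in the theorem consists of the moduli of the eigenvalues.

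For a Euclidean factor, let $f_i$ center and whiten it. For a non-Euclidean factor, let $f_j$ list an orthonormal eigenbasis of $V_j^\tau$.

*Steps 2 and 3.* For small $\kappa$, the $\kappa$-null space is $\mathcal N_\sigma$. By Lemma 4, the matrix left in step 2 has the form $B_0\oplus\bigoplus_{j>\ell}c_jI$. Its law has a density on $\mathcal I_\tau$, and this space contains the projection onto each $V_j^\tau$. So almost surely the $c_j$ differ from each other and from the eigenvalues of $B_0$.

For small $\kappa$, the distinct eigenvalues are more than $3\kappa$ apart with probability at least $1-\alpha/3$. The clusters are then the spaces $V_j^\tau$, together with subspaces that sum to $V_0^\tau$. By Lemma 1(c), step 3 reports exactly the $V_j^\tau$ with $j>\ell$.

*Step 4.* In a suitable orthonormal basis, the remaining vector is $y_0=(f_1(z_1),\dots,f_\ell(z_\ell))$. Let $B$ lie in the null space of $Q_{y_0,0}$. If $B_{ij}\ne0$ for some $i\ne j$, Lemma 3(a) and irreducibility make $z_i$ a Gaussian scalar. By symmetry, so is $z_j$, which is excluded. By Lemma 3(b), each $B_{ii}$ is a multiple of the identity.

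The null space is thus spanned by the $\ell$ block projections. For small $\kappa$, step 4 returns these blocks with probability at least $1-\alpha/3$. This proves (a) for infinite data.

*Part (b).* The Euclidean case holds by definition. The pairs in $L$ at distance at least $\omega$ form a compact set. By Lemma 1(a), finitely many eigenfunctions separate all of them.

Now let $Z_i$ be a closed manifold with a density. Each eigenfunction has the form

$$\phi(x)=-\frac1{2\lambda}\int d_i^2(x,\xi)\phi(\xi)\,\mu(d\xi)+\text{const}.$$

Cut loci have measure zero, so $\phi$ is $C^1$ by dominated convergence. For a unit tangent vector $v$ at $x$, the $L^2$ derivative of $k_x$ along $v$ is the centered version of $\xi\mapsto\langle v,\exp_x^{-1}\xi\rangle$. This is a nonzero element of $V(Z_i)$, so $d\phi_x(v)\ne0$ for some eigenfunction $\phi$.

The unit tangent bundle is compact, so finitely many eigenfunctions form an immersion. They separate all distinct points closer than some $\omega>0$. Finitely many more separate the remaining pairs. ∎

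As an illustration, take two independent uniform angles. On one circle, the eigenfunctions are $\cos p\theta$ and $\sin p\theta$, with eigenvalue $(-1)^{p+1}/p^2$. On the torus, each eigenspace has dimension four, and ISOMAP returns an arbitrary mixture of the two angles. There is no holonomy, and only constants have vanishing Hessian, so the guarantees of [1] and [6] do not apply. Theorem 1 shows that ISOMAP+ISA returns the two circles.

## 3 Can the assumptions or the rate be improved?

**Non-Gaussianity is necessary.** Suppose two factors are Gaussian scalars. Standardize them, rotate them, and absorb the inverse rotation into $A$. This gives the same observations with different factors. So within our model, recovery is possible exactly when at most one irreducible factor is a Gaussian scalar.

**Isometric cannot be weakened to conformal.** For scalar factors such a weakening is possible [5]. For general factors it is not, as a triple warped product [10] shows. Let $\theta_1,\theta_2,\theta_3$ be independent uniform angles, and let $h(\theta_2)$ be smooth, positive and nonconstant. Consider the metrics

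$$G=d\theta_1^2+\big(d\theta_2^2+h^2d\theta_3^2\big),\qquad h^{-2}G=h^{-2}\big(d\theta_1^2+d\theta_2^2\big)+d\theta_3^2 .$$

By Nash's theorem there is an embedding $g$ that is isometric for $G$, and hence conformal for $h^{-2}G$. The first model has factors $\theta_1$ and $(\theta_2,\theta_3)$. The second has factors $(\theta_1,\theta_2)$ and $\theta_3$.

All four factors are irreducible. In a product of two nontrivial geodesic spaces, every point lies in a flat rectangle. A circle contains no rectangle, and the two surfaces have curvatures $-h''/h$ and $h^2(\log h)''$, which do not vanish identically. Thus two conformal models with different irreducible factors give the same data.

**Both terms in (1) are needed, even for two scalars.** Let $z_1,z_2$ have a common standardized density $p$, supported on a bounded interval, with $\sqrt p\in C^1(\mathbb R)$. Compare the models $x=z$ and $x=R_\theta z$, where $R_\theta$ is a rotation. Their Hellinger distance is $O(\theta)$. For $\theta=c/\sqrt n$ with $c$ small, the laws of the two samples are within $1/10$ in total variation.

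The correct outputs are $x^a$ in the first model and $R_{-\theta}x^a$ in the second. With high probability these differ by at least a constant times $\theta$ in root mean square, even after a signed permutation. So in one of the models, any method has error at least of order $n^{-1/2}$ with constant probability.

For the second term, let $z$ be uniform on a square. Let $T$ rotate the inscribed disc by the angle $c\eta$ and fix the rest. Then $Tz$ has the law of $z$. For small $c$, the squared distances among the $z^a$ are an $\eta$-accurate input for both samples $(z^a)$ and $(Tz^a)$. Any method that sees only $\hat D$ has error at least of order $\eta$ on one of them.

## 4 From distances to raw data

Assume now that $S$ is compact. Join two observations when $|x^a-x^b|\le\rho$, and give the edge this length. Let $\hat d$ be the shortest path distance, and put $\hat D_{ab}=\hat d(a,b)^2$. Let $\delta$ be the largest distance from a point of $S$ to the sample. It tends to zero almost surely.

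We can also estimate the metric of a single non-Euclidean factor. For a tolerance $\gamma>0$, set

$$\hat d_j(a,b)=\min\{\hat d(a,c):|\hat y_j^c-\hat y_j^b|\le\gamma\}.$$

**Theorem 2:**

(a) In place of exact isometry, suppose that for some $\beta\le1$ the map $g$ is $(1+\beta)$-Lipschitz, and that $d(s,s')\le(1+\beta)|g(s)-g(s')|$ whenever $|g(s)-g(s')|\le\rho$. If $\delta\le\rho/8$, then Theorem 1 holds with $\eta=O(\beta+\delta/\rho)$.

(b) Let $g$ be any local isometry, with no smoothness assumed. If $\rho\to0$ and $\delta/\rho\to0$, then $\max_{a,b}|\hat d(a,b)-d(s^a,s^b)|\to0$. In particular, the bound in (1) tends to zero.

(c) In case (b), fix $\omega>0$. Take $\tau$ small enough, choose $\sigma,\kappa$ as in Theorem 1, and take $\gamma$ small enough. With probability at least $1-\alpha-o(1)$,

$$\max_{j>\ell}\max_{a,b}\big|\hat d_j(a,b)-d_j(z_j^a,z_j^b)\big|\le2\omega .$$

**Proof:** (a) We use the path argument of [11]. The triangle inequality gives $d\le(1+\beta)\hat d$. Conversely, cut a geodesic of length $L$ into $\lceil4L/\rho\rceil$ equal pieces, and move each interior endpoint to a sample within $\delta$. Consecutive samples are within $\rho/2$ in $S$, so they are joined. Hence

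$$\hat d\le(1+\beta)(1+8\delta/\rho)\,d .$$

This bounds $\eta$. The proof of Theorem 1 uses $g$ only as a continuous injection, so it still applies.

(b) The upper bound above holds with $\beta=0$. If the lower bound failed, there would be $\zeta>0$ and polygonal paths from $g(p_n)$ to $g(q_n)$ of length at most $d(p_n,q_n)-\zeta$, with vertices in $g(S)$ and mesh tending to zero. By Arzelà–Ascoli, a subsequence converges to a curve in $g(S)$ from some $g(p)$ to some $g(q)$. By lower semicontinuity, its length is at most $d(p,q)-\zeta$. This is impossible, because $g$ preserves length.

(c) By Theorem 1(b) and compactness, we can choose $\tau$ and $\gamma$ so that $|f_j(z)-f_j(z')|\le2\gamma$ implies $d_j(z,z')<\omega$. The supplementary material shows that the output error tends to zero uniformly over the samples. So every $c$ allowed in the minimum has $d_j(z_j^c,z_j^b)<\omega$. This gives $\hat d_j\ge d_j-\omega-o(1)$.

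For the other direction, replace the $j$th component of $s^a$ by $z_j^b$, and take a sample within $\delta$ of the resulting point. For large $n$ this sample is allowed in the minimum, which gives $\hat d_j\le d_j+o(1)$. ∎

### 4.1 Dependent factors

Factors in real data are often correlated. If all combinations still occur, we can remove the correlation by resampling with weights that cancel the density, as in diffusion maps [12]. Give sample $a$ a weight proportional to $1/\sum_b(r-\hat d(a,b))_+$. Draw $n$ points with these weights, and run ISOMAP+ISA on their graph distances.

**Theorem 3:** Let each $Z_i$ be a convex body or a closed Riemannian manifold, irreducible for its uniform distribution. Let $s$ have any density on $S$ that is bounded above and away from zero. Take $g$ and $\rho$ as in Theorem 2(b), and take the thresholds and maps $f_i$ of the uniform model. For every $\zeta>0$ and all small enough $r$, with probability at least $1-\alpha-o(1)$, the procedure returns $m$ blocks whose error (1) on the resampled points is at most $\zeta$.

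**Proof:** Let $\mu$ be the law of $s$, let $\nu$ be the uniform law, and let $q=\dim S$. The convergence of $\hat d$ in Theorem 2(b) did not use independence. By the uniform law of large numbers, the weighted sample converges weakly to the measure $\nu_r$ proportional to $\mu(ds)/p_r(s)$, where

$$p_r(s)=r^{-q-1}\int(r-d(s,s'))_+\,\mu(ds').$$

For small $r$, the functions $p_r$ are uniformly bounded above and away from zero. By Lebesgue's differentiation theorem, they converge almost everywhere to a constant multiple of the density. Hence $\nu_r\to\nu$ in total variation.

On a compact space, weak convergence implies convergence in quadratic Wasserstein distance. For small $r$ and large $n$, we can therefore couple the resampled points with an independent sequence of $\nu$-distributed points so that the mean squared displacement is as small as we wish. The graph distances are then an input with small $\eta$ for that sequence.

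Under $\nu$ the factors are independent and bounded, so Theorem 1 applies. The $f_i$ are bounded and uniformly continuous, so its conclusion transfers to the resampled points. ∎

## 5 Related Work

Our starting point is Theorem 1 of Horan et al. [1], and we keep its plan of a spectral embedding followed by linear unmixing. Buchholz et al. [5] prove identifiability for conformal maps. Buchholz and Schölkopf [13] prove approximate identifiability for approximate isometries, with an averaged measure of distortion that is weaker than ours. Both papers concern scalar factors and a known data distribution. We cover general factors, with an explicit algorithm and a finite sample bound.

The closest algorithms are those of Pfau et al. [6] and Zhang et al. [14]. The first estimates the tangent spaces of factors with nontrivial holonomy. The second looks for Laplacian eigenvectors that are products of other eigenvectors. Gupta et al. [15] learn cyclic factors when their shape is supplied. To our knowledge, Theorem 1 is the first finite sample recovery guarantee for factors of unknown and unrestricted shape.

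The uniqueness of metric product decompositions is not our contribution. Foertsch and Lytchak [16] extended de Rham's theorem to geodesic spaces of finite affine rank, where the decomposition is unique apart from a Euclidean factor. See [17, 18] for recent developments. These results concern a space that is known exactly. We compute the decomposition from noisy samples, and our proofs do not use them.

The operator $K$, and its behavior on circles and products, are studied in [19, 20, 21]. Lemma 1 largely collects facts from this literature, together with Schoenberg's embedding criterion. Block diagonalization through a random element of a commutant is due to Maehara and Murota [22]. Lemmas 2 and 4 are what allow these tools to recover whole factors. The use of a product support in place of independence appears for real-valued factors in [23].

## 6 Conclusions and Limitations

Local isometry and non-Gaussianity make disentanglement possible whatever the shapes of the factors. One spectral algorithm finds the number of factors and a representation of each, at the optimal rate in the sample size and the distance error.

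The thresholds and constants depend on the model, and we give no data-driven rule for choosing them. When distances come from a neighborhood graph, $\eta$ suffers from the dimension of the manifold, and our analysis of that step requires compactness. Factors that rescale one another, such as hue and size in [15], do not form a metric product and are not separated by our results. Finally, we have not tested the algorithm experimentally.

# Supplementary Material

## A Proof of the finite sample bound

Put $\epsilon=\eta+n^{-1/2}$, $y=y^\sigma$, $\Lambda=\Lambda^\sigma$ and $R=\dim V^\sigma$. The bounds below hold simultaneously outside an event of probability $\alpha/3$. Their constants depend on $\alpha$, the model and the thresholds. The condition $\epsilon\le c_0$ lets us assume that $n$ is large.

**The kernel matrix.** Let $K_n$ have entries $k(s^a,s^b)/n$, and let $Y$ have rows $y(s^a)^T/\sqrt n$. Since $Ew^4<\infty$, we have $Y^TY=I+O(n^{-1/2})$.

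Let $\phi$ be a coordinate of $y$, or the constant $1$ with $\lambda=0$. Consider the residual

$$r_a=\frac1n\sum_b\big[k(s^a,s^b)\phi(s^b)-\lambda\phi(s^a)\big].$$

Given $s^a$, the terms with $b\ne a$ are independent and centered. Their contribution has second moment at most $C\,Ew^2\,Ew^4/n$. The term $b=a$ contributes at most $Cw(s^a)^3/n$, and

$$n^{-3}\sum_aw(s^a)^6\le n^{-3}\Big(\sum_aw(s^a)^4\Big)^{3/2}=O(n^{-3/2}).$$

By Markov's inequality, $\frac1n\sum_ar_a^2=O(1/n)$. Thus $\|K_nY-Y\Lambda\|_F$ and $|K_n\mathbf 1|/\sqrt n$ are both $O(n^{-1/2})$.

The second bound gives $\|\Gamma K_n\Gamma-K_n\|=O(n^{-1/2})$. The matrix $\Gamma K_n\Gamma$ is what step 1 would form from exact distances, so it is within $\eta/2$ of $\hat K$ in Frobenius norm. Therefore

$$\|\hat K-K_n\|=O(\epsilon),\qquad\|\hat KY-Y\Lambda\|_F=O(\epsilon).\tag{5}$$

**The embedding.** We use Theorem 3.1 of [24]. For a symmetric square integrable kernel, it states that the spectrum of $K_n$ with its diagonal set to zero converges almost surely to that of $K$. Convergence is in $\ell_2$, after padding with zeros and optimal rearrangement.

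The diagonal of $K_n$ has Frobenius norm $O(n^{-1/2})$, and $\pm\sigma$ are not eigenvalues of $K$. So for small $c_0$, the matrix $\hat K$ has exactly $R$ eigenvalues of modulus above $\sigma$.

Let $\hat Y$ contain their orthonormal eigenvectors, and let $\hat Y_\perp$ contain the others. Each entry of $\hat Y_\perp^T(\hat KY-Y\Lambda)$ is the corresponding entry of $\hat Y_\perp^TY$ times a difference of eigenvalues. This difference has modulus at least $\min_p|\Lambda_{pp}|-\sigma>0$. So (5) gives $\|\hat Y_\perp^TY\|_F=O(\epsilon)$.

It follows that $\hat Y^TY$ is within $O(\epsilon)$ of an orthogonal matrix $U$, and that $Y=\hat YU+O(\epsilon)$. Multiplying the residual in (5) by $\hat Y^T$ gives $U^T\hat\Lambda U=\Lambda+O(\epsilon)$.

The remaining steps are equivariant in law under orthogonal changes of basis, if deleting rows and columns is read as compressing to a spectral subspace of $\hat\Lambda$. We may therefore assume

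$$\frac1n\sum_a|\hat y^a-y(s^a)|^2=O(\epsilon^2),\qquad\hat\Lambda=\Lambda+O(\epsilon).\tag{6}$$

**The quadratic form.** Each expectation in $M(t)$ has the form $E[P(y)e^{\mathrm it\cdot y}]$, with $P$ a monomial of degree at most two. Replacing it by the average over the $y(s^a)$ gives an error with variance $O(1/n)$, uniformly in $t$. By (6) and Cauchy–Schwarz, replacing $y(s^a)$ by $\hat y^a$ adds at most

$$\frac1n\sum_a\Big(|P(\hat y^a)-P(y(s^a))|+|t|\,|P(y(s^a))|\,|\hat y^a-y(s^a)|\Big)=O((1+|t|)\epsilon).$$

All these averages are bounded uniformly in $t$. Hence $E_t\|\hat M(t)-M(t)\|_F^2=O(\epsilon^2)$, and the empirical quadratic form is within $O(\epsilon)$ of the population form.

**The blocks.** If a symmetric matrix moves by $O(\epsilon)$, a spectral projection across a fixed gap also moves by $O(\epsilon)$. We use this fact repeatedly.

Choose $\kappa$ below half of the smallest positive eigenvalue of each population form in steps 2 and 4. The projection onto the empirical $\kappa$-null space in step 2 is then within $O(\epsilon)$ of the projection onto $\mathcal N_\sigma$. The spectral subspaces of $\hat\Lambda$ and $\Lambda$ for $|\lambda|>\tau$ are also within $O(\epsilon)$, and a rotation $I+O(\epsilon)$ identifies them.

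Obtain the empirical and population draws by projecting one standard Gaussian symmetric matrix, independent of the data. The two compressed matrices differ by $O(\epsilon)$. On the event of Section 2.4, the distinct population eigenvalues are more than $3\kappa$ apart. For small $c_0$, the clusters therefore correspond one to one, and their projections differ by $O(\epsilon)$.

On each population cluster, the smallest eigenvalue of $\Lambda$ is either above $\tau$ or below $-\tau$. So step 3 makes the same decisions in both versions. After another rotation $I+O(\epsilon)$, the first bound in (6) holds for $\hat y_0$. The same argument, with a fresh Gaussian matrix, then applies to step 4.

All $m$ block projections are now within $O(\epsilon)$ of their population values. Together with (6), this proves (1). The three exceptional events have total probability at most $\alpha$. ∎

## B Uniform error for compact factors

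Suppose $S$ is compact and $\hat d$ converges uniformly, as in Theorem 2(b). By the uniform law of large numbers, $n\hat K_{ab}-k(s^a,s^b)\to0$ uniformly in $a,b$. Likewise, $\frac1n\sum_bk(s,s^b)y(s^b)\to\Lambda y(s)$ uniformly in $s$. The eigenvector equation reads

$$\hat y^a=\hat\Lambda^{-1}\sum_b\hat K_{ab}\,\hat y^b .$$

By (6) and Cauchy–Schwarz, $\max_a|\hat y^a-y(s^a)|\to0$. The block projections converge and $y$ is bounded, so the output error also tends to zero uniformly. ∎
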